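\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{MapReduce Meets Yates's Algorithm:\\ A Short Proof of the Machine--Memory Trade-off\\ for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HajiAghayi, Lattanzi, Seddighin, and Stein showed that for $0<\epsilon\le 2$, two $n\times n$ matrices can be multiplied in $O(\log n)$ MapReduce rounds by $O(n^{\omega^*(2-\epsilon)/2})$ machines that store $O(n^\epsilon)$ entries each. Here $\omega^*\ge 2$ is any number such that $q\times q$ matrix multiplication has rank at most $q^{\omega^*}$ for some fixed $q\ge 2$. Over a field one may take $\omega^*=2.3728$. Their proof recursively divides both the matrices and the machines.

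We prove this theorem in half a page, over any commutative ring with such a rank bound, and specify every message. The proof has no recursion, no reallocation of machines, and no changing data layout. It repeats one classical step, due to Yates and Good, on whole blocks: the mapper shifts a key by one letter and scales its value, and the reducer adds. One further observation lowers the number of rounds to $1+2\lceil \omega^*(2-\epsilon)/(2\epsilon)\rceil=O(1/\epsilon)$, with the same asymptotic bounds on machines and memory.
\end{abstract}

\section{Introduction}\label{sec:intro}

A machine with memory $n^\epsilon$ can multiply two blocks of side about $n^{\epsilon/2}$. A fast bilinear algorithm with exponent $\omega^*$ reduces an $n\times n$ product to about $(n^{1-\epsilon/2})^{\omega^*}$ such block products. It is natural to give each of them its own machine. The obstacle is that each factor is a linear combination of input blocks, possibly far more of them than one machine can receive. The main theorem of HajiAghayi, Lattanzi, Seddighin, and Stein~\cite[Theorem 4.1]{HLSS} overcomes this obstacle in $O(\log n)$ rounds. This paper gives a simpler proof of it.

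\paragraph{MapReduce}
We use the model of Karloff, Suri, and Vassilvitskii~\cite{KSV} for MapReduce~\cite{DG}, with the memory and the number of machines as parameters, as in~\cite{HLSS}. Data consists of pairs $\langle key;value\rangle$. In a round, a mapper replaces each pair by a list of pairs. All values with the same key then go to one machine, where a reducer processes them. The input has one pair per matrix entry and is spread evenly over the machines. A memory cell holds one ring element or $O(\log n)$ bits. Our memory bounds also cover everything that a machine sends or receives in a round.

Parallel versions of Strassen's method~\cite{Strassen} predate this model. McColl and Tiskin~\cite{MT} gave bulk-synchronous algorithms, and Censor-Hillel \textit{et al.}~\cite{CKKLPS} adapted that approach to the congested clique. Ballard \textit{et al.}~\cite{CAPS} gave a communication-optimal algorithm for distributed memory. Its breadth-first variant already exhibits the trade-off of~\cite{HLSS} in that setting. Pietracaprina \textit{et al.}~\cite{PPRSU} studied MapReduce algorithms over semirings, where Strassen's method does not apply.

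A separate line of work writes Strassen's recursion as a formula in Kronecker products, in order to program vector and shared-memory hardware~\cite{HJJ,KHSJ,KK}. In particular, Karppa and Kaski~\cite[Sections 2.5--2.6]{KK} evaluate this formula with Yates's algorithm~\cite{Yates}. Our proof takes its algebra from this line of work.

\paragraph{Results Overview}
Section~\ref{sec:mm} proves the theorem of~\cite{HLSS} with no loss in any parameter. The only input to the proof is the constant-size bilinear identity that defines $\omega^*$, which~\cite{HLSS} also takes as given. The same section derives the rectangular case. Section~\ref{sec:const}, which is not needed for the main theorem, makes the number of rounds independent of $n$.

\section{Our Results and Techniques}\label{sec:results}

Throughout, $n\ge2$ and matrices have entries in a commutative ring $R$. We call $\omega^*\ge 2$ \emph{admissible} if, for some integer $q\ge2$, the multiplication of $q\times q$ matrices has rank at most $q^{\omega^*}$ over $R$. Equation~\eqref{eq:rank} below spells this out. Hidden constants depend only on $q$ and $\omega^*$ unless we say otherwise.

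Over a field, every number greater than the matrix multiplication exponent $\omega$ is admissible~\cite[Chapter 15]{BCS}, and $\omega\le 2.371552$~\cite{VXXZ}. This covers the value $2.3728$ used in~\cite{HLSS}. Better bounds on $\omega$, such as the bound $9/4$ announced over $\mathbb C$~\cite{OAI}, can be substituted directly.

\medskip
\noindent\textbf{Theorem \ref{thm:main}} (restated). \textit{Let $\omega^*$ be admissible and $0<\epsilon\le2$. Then $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ can multiply two $n\times n$ matrices deterministically in $O(\log n)$ MapReduce rounds.}
\medskip

This is the whole meaningful range of $\epsilon$, since at $\epsilon=2$ one machine holds the input.

The proofs in~\cite{HLSS,CAPS} follow the recursion tree. At every level the subproblems shrink and the machines are split into smaller groups. One must then show that each group can hold its subproblem and form the next linear combinations, and that the subproblems fit on single machines by the time the groups run out. In~\cite{HLSS}, the linear combinations are justified by the total memory of a group, and the routing is left implicit. In~\cite{CAPS}, the routing is explicit. It relies on a block-cyclic layout that is restored at every level.

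We avoid these steps by cutting the matrices \emph{once}, into blocks that already have the final size, and never splitting a block. Blocks and machines are named by words of one fixed length over an alphabet of constant size. In a round, a machine sends multiples of its blocks to the words obtained by dropping its first letter and appending a new one. The memory bound holds because a word has a constant number of predecessors and successors. The machine bound is the number of words. Table~\ref{tab} compares the arguments.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|p{5.6cm}|}
\hline
argument & range of $\epsilon$ & rounds & what the proof keeps track of\\
\hline
recursion~\cite{HLSS} & $(0,2]$ & $O(\log n)$ & subproblem size, group size, and group memory at each level\\
\hline
breadth-first scheme~\cite{CAPS} & $(0,2]$ & $O(\log n)$ & the same, and a data layout at each level\\
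\hline
one-level scheme~\cite{CKKLPS} & $[\frac{2\omega^*}{\omega^*+2},2]$ & $O(1)$ & two nested partitions of the matrices and two labelings of the machines\\
\hline
Theorem~\ref{thm:main} & $(0,2]$ & $O(\log n)$ & one word per block\\
\hline
Theorem~\ref{thm:const} & $(0,2]$ & $O(1/\epsilon)$ & one word per entry\\
\hline
\end{tabular}
\caption{Arguments for $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$. The second and third rows are our translations from other models. The second is written out in~\cite{CAPS} for Strassen's exponent. In the third, all pairs of machines communicate, which restricts $\epsilon$.}\label{tab}
\end{table}

The ingredients are classical. The shifting step is Yates's algorithm in the form given by Good~\cite{Good}. Its communication graph is the de Bruijn graph, familiar from perfect-shuffle networks~\cite{Stone}. The block products are those at the leaves of the usual recursion, and the identity that recombines them is standard (see~\cite[Section 2.5]{KK}). Our contribution is the observation that this step, applied to whole blocks with words as keys, is already a complete MapReduce algorithm with the required bounds. The price is that a machine may use its full communication budget in every round. Its total traffic can therefore exceed that of~\cite{CAPS} by a logarithmic factor, a cost that the theorem does not measure.

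The shifting step also shows how to save rounds. If the key is a suffix of a longer word, a machine can perform many shifts before it has to communicate.

\medskip
\noindent\textbf{Theorem \ref{thm:const}} (restated). \textit{Let $\omega^*$ be admissible and $0<\epsilon\le2$. The machine and memory bounds of Theorem~\ref{thm:main} can be met in at most $1+2\lceil\omega^*(2-\epsilon)/(2\epsilon)\rceil$ rounds.}
\medskip

We are not aware of an earlier statement of this bound for all $\epsilon$, but merging consecutive layers is a known technique. It has been used for the Fourier transform~\cite{HSSS} and for circuit simulation~\cite{FW} in massively parallel models. Parekh \textit{et al.}~\cite{PPJA} applied it to Strassen's recursion to build constant-depth threshold circuits.

\subsection{Application to Other Problems}
The rectangular analogue of the main theorem is proved in~\cite[Theorem 4.4]{HLSS} by going through the recursion a second time. Here, given the corresponding rectangular rank bound, it is enough to write one index in a different base (Corollary~\ref{cor:rect}). Remark~\ref{rem:work} treats the total work and the bit length of integer entries.

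\section{Matrix Multiplication}\label{sec:mm}

Write $[q]=\{0,\dots,q-1\}$. By definition, $q\times q$ matrix multiplication has rank at most $r$ if there are a set $\Sigma$ of size $r$ and coefficients $U(a,t),V(b,t),W(t,c)\in R$ such that, for all $a,b,c\in[q]^2$,
\begin{equation}\label{eq:rank}
\sum_{t\in\Sigma}U(a,t)\,V(b,t)\,W(t,c)=
\begin{cases}
1&\text{if $a=(i,j)$, $b=(j,l)$, $c=(i,l)$ for some $i,j,l\in[q]$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Strassen's identity has $q=2$ and $r=7$. For an admissible $\omega^*$, fix such an identity with $q^2\le r\le q^{\omega^*}$, adding zero terms if necessary. Name the letters of $\Sigma$ so that $[q]^2\subseteq\Sigma$, and set all undefined coefficients to zero. Then~\eqref{eq:rank} holds for all $a,b,c\in\Sigma$.

\begin{theorem}\label{thm:main}
Let $\omega^*$ be admissible and $0<\epsilon\le2$. Then $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ can multiply two $n\times n$ matrices deterministically in $O(\log n)$ MapReduce rounds.
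\end{theorem}

\begin{proof}
Let $s=\lceil n^{\epsilon/2}\rceil$ and $k=\lceil(1-\epsilon/2)\log_q n\rceil$. Pad the inputs $A$ and $B$ with zeros to side $q^ks$, and cut them into $s\times s$ blocks. The block in position $(I,J)$ gets the key $(I_1,J_1)\cdots(I_k,J_k)\in\Sigma^k$, where $I_h$ and $J_h$ are the base-$q$ digits of $I$ and $J$. The first round sends each entry to the key of its block. Write $A_x$ and $B_x$ for the blocks under key $x\in\Sigma^k$, with absent blocks read as zero.

For $M\in\{U,V,W\}$, an \emph{$M$-shift} is the following round.
\begin{center}
\fbox{\begin{tabular}{ll}
\textbf{Map:}& on $\langle x_1x_2\cdots x_k;\ X\rangle$, output $\langle x_2\cdots x_k\,t;\ M(x_1,t)\,X\rangle$ for every $t\in\Sigma$.\\
\textbf{Reduce:}& add the blocks received.
\end{tabular}}
\end{center}
In $k$ shifts there is exactly one route from key $x$ to key $y$, because the $h$th shift drops $x_h$ and must append $y_h$. So if we start with blocks $X_x$ and perform $k$ $M$-shifts, key $y$ holds
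\begin{equation}\label{eq:shift}
\sum_{x\in\Sigma^k}\Big(\prod_{h=1}^kM(x_h,y_h)\Big)X_x .
\end{equation}

The algorithm applies $k$ $U$-shifts to $A$ and, side by side, $k$ $V$-shifts to $B$. It multiplies the two blocks under each key, and applies $k$ $W$-shifts to the products. By~\eqref{eq:shift} and distributivity, key $c$ ends up with
\[
\sum_{a,b,y\in\Sigma^k}\Big(\prod_{h=1}^kU(a_h,y_h)V(b_h,y_h)W(y_h,c_h)\Big)A_aB_b
=\sum_{a,b\in\Sigma^k}\Big(\prod_{h=1}^k\sum_{t\in\Sigma}U(a_h,t)V(b_h,t)W(t,c_h)\Big)A_aB_b .
\]
Apply~\eqref{eq:rank} to each digit. The coefficient of $A_aB_b$ is $1$ if $a,b,c$ are the keys of positions $(I,J),(J,L),(I,L)$ for some $I,J,L$, and is $0$ otherwise. Hence the key of position $(I,L)$ holds block $(I,L)$ of $AB$.

There are $2k+1=O(\log n)$ rounds. One machine per key makes $r^k\le q^{\omega^*k}\le q^{\omega^*}n^{\omega^*(2-\epsilon)/2}$ machines. In a round, each sends and receives at most $2r$ blocks, which take $O(s^2)=O(n^\epsilon)$ cells.
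\end{proof}

\begin{corollary}[of the proof of Theorem~\ref{thm:main}]\label{cor:rect}
Let $0<\mu\le1$, $\tau\ge2$, and $0<\epsilon\le2$. Suppose that multiplying a $q\times p$ matrix by a $p\times q$ matrix has rank at most $q^\tau$, for some fixed $q\ge2$ and $q^\mu\le p\le q$. Then $O(n^{\tau(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ can multiply an $n\times\lceil n^\mu\rceil$ matrix by an $\lceil n^\mu\rceil\times n$ matrix in $O(\log n)$ rounds. Hidden constants depend on $q$ and $\tau$.
\end{corollary}

\begin{proof}
The hypothesis gives~\eqref{eq:rank} with $j$ restricted to $[p]\subseteq[q]$ and with $q^2\le r\le q^\tau$. Pad the inner dimension to $p^ks$, which is possible because $p^ks\ge(q^ks)^\mu\ge n^\mu$. Write the inner block index in base $p$. The rest of the proof is unchanged, with $\tau$ in place of $\omega^*$.
\end{proof}

\begin{remark}\label{rem:work}
For fixed $\epsilon$ and $\omega^*>2$, the algorithm of Theorem~\ref{thm:main} performs $O(n^{\omega^*})$ ring operations in total, with a constant that depends on $\epsilon$. Indeed, a machine spends $O(ks^2)=O(s^{\omega^*})$ operations on shifts. Its one block product takes $O(s^{\omega^*})$ operations and $O(s^2)$ cells with the usual sequential algorithm based on~\eqref{eq:rank}.

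For integer inputs of $O(\log n)$ bits, take an identity over $\mathbb Q$ and multiply $U,V,W$ by a common denominator $D$. The algorithm then computes $D^{3k}AB$ in integers, and we divide at the end. Each shift increases the largest absolute value by at most a constant factor that depends on the identity. The block products take it from $m$ to at most $sm^2$. So all values have $O(\log n)$ bits.
\end{remark}

\section{Improvement to a Constant Number of Rounds}\label{sec:const}

We keep the notation of Section~\ref{sec:mm} and compute the same sums~\eqref{eq:shift}. The difference is that each entry now has its own word.

\begin{theorem}\label{thm:const}
Let $\omega^*$ be admissible and $0<\epsilon\le2$. The machine and memory bounds of Theorem~\ref{thm:main} can be met in at most $1+2\lceil\omega^*(2-\epsilon)/(2\epsilon)\rceil$ rounds.
\end{theorem}

\begin{proof}
If $\epsilon=2$, then $k=0$ and the previous algorithm takes one round. Otherwise $k\ge1$. Put $d=\lceil\omega^*(2-\epsilon)/(2\epsilon)\rceil\ge1$ and $g=1+\lceil\log_r s^2\rceil$. Then $s^2\le r^g\le r^2s^2=O(n^\epsilon)$. Also $k\le gd$, because
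\[
r^{k-1}\le n^{\omega^*(2-\epsilon)/2}\le n^{\epsilon d}\le r^{(g-1)d}.
\]

Label the $s^2$ positions inside a block by distinct words $z\in\Sigma^g$. Store entry $z$ of block $X_x$ under the word $xz\in\Sigma^{k+g}$, with unused words holding zero. Define $M$-shifts on these longer words by the same rule as before. In $k$ shifts, the word $xz$ leads precisely to the words $zy$ with $y\in\Sigma^k$, each by one route of weight $\prod_hM(x_h,y_h)$. So $zy$ ends up with entry $z$ of the block~\eqref{eq:shift}.

Let the key of a word be its \emph{last $k$ letters}. The word itself travels with its value and takes $O(1)$ cells. There are still $r^k$ machines, and machine $w$ receives the $r^g$ words $uw$ with $u\in\Sigma^g$. After $j\le g$ shifts, their values have moved to words of the form
\[
u'\,w\,v,\qquad u'\in\Sigma^{g-j},\quad v\in\Sigma^{j}.
\]
For each $j$ there are $r^g$ such words, and different machines $w$ give disjoint sets of them. Therefore each reducer can perform up to $g$ consecutive shifts by itself, in memory $O(r^g)$. The next mapper sends each resulting word to its new key. Since $k\le gd$, we can perform $k$ shifts in $d$ rounds.

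In rounds $1,\dots,d$ we perform the $U$-shifts and $V$-shifts. The first mapper computes the word of each input entry from its indices. In round $d+1$, machine $y$ receives all words $zy$, which are exactly the entries of the two blocks it must multiply. It stores entry $z$ of their product under $yz$. In rounds $d+2,\dots,2d+1$ we perform the $W$-shifts. By the proof of Theorem~\ref{thm:main}, the word $zc$ then holds entry $z$ of the block of $AB$ named by $c$.
\end{proof}

The exponents of the memory and of the number of machines agree at $\epsilon=2\omega^*/(\omega^*+2)$, where $d=1$. This is the point at which the one-level scheme of~\cite{MT,CKKLPS} starts to apply.

\begin{corollary}[of Theorem~\ref{thm:const}]
For admissible $\omega^*$, two $n\times n$ matrices can be multiplied in three MapReduce rounds, with both the number of machines and their memory bounded by $O(n^{2\omega^*/(\omega^*+2)})$.
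\end{corollary}

\begin{remark}
Over a nonzero ring, the order $1/\epsilon$ is best possible among algorithms whose communication pattern does not depend on the matrix entries. This is the standard fan-in argument (see~\cite{RVW}). If a reducer receives at most $S$ pairs, then a value computed in $\rho$ rounds depends on at most $S^\rho$ inputs. An entry of $AB$ depends on $2n$ inputs. So $S=O(n^\epsilon)$ forces $\rho\ge1/\epsilon$ for fixed $\epsilon$ and large $n$.
\end{remark}

\end{document}
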